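# Bandwidth Limits of the Graphon Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Fourier transform (GFT) is known to converge to the graphon Fourier transform (WFT) on any fixed band of simple eigenvalues. This paper determines how fast the band can grow with the number of nodes $n$. We consider $W$-random graphs and compare coefficients of equal index in mean square. For graphons bounded away from 0 and 1, convergence on bands of $K_n$ frequencies is possible if and only if $K_n=o(\sqrt n\log n)$. The obstruction holds for each such graphon, without assumptions on smoothness, spectral decay or eigenfunctions. It rests on a bound valid for all graphons: each octave of eigenvalues above $\sqrt{\log n/n}$ contains only $o(\sqrt n)$ frequencies with vanishing error. The matching examples are explicit. They depend on $n$, and they can be combined into a single graphon that works along a subsequence. Absolute eigengap bounds, by comparison, can certify only $O(n^{1/3})$ frequencies. Finally, we construct $\{0,1\}$-valued graphons with $\lfloor n^{3/5}/\log n\rfloor$ exponentially small frequencies of vanishing error, so the bound on the total number of such frequencies does not extend to all graphons.

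## I. Introduction

Graphon signal processing replaces the spectral analysis of many large graphs by that of one limit object. Its basic guarantee is due to Ruiz, Chamon and Ribeiro [1, Thm. 1]. If a graphon has simple eigenvalues and a signal only involves eigenvalues of magnitude at least $c$, then the $k$th GFT coefficient converges to the $k$th WFT coefficient. Ghandehari, Janssen and Kalyaniwalla [2] remove both hypotheses by working with the projection on each fixed eigenspace. In both papers the frequency stays fixed while the graph grows. Yet an $n$-node graph has $n$ Fourier coefficients, and it is natural to ask how many of them a graphon can predict.

Existing quantitative results give sufficient conditions. The eigenvector bounds for random graphs in [3], [4] need eigengaps of order at least $n^{-1/2}$, the size of the edge noise. If $K$ eigenvalues are separated in this way, their squares add up to at least order $K^3/n$. Since this sum is at most one, such bounds certify $O(n^{1/3})$ individual frequencies.

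For sample covariance matrices, where there is no edge noise, *relative* gaps have long been known to be the relevant quantity [5]. Jirak and Wahl [6] obtain eigenvector expansions when the relative rank, essentially $\sum_{l\ne k}\lambda_l/|\lambda_k-\lambda_l|$, is small compared with $\sqrt n$. Under polynomial decay this means $k\log k\ll\sqrt n$. Wahl [7] shows, for Gaussian data with polynomial decay, that the minimax risk stays bounded away from zero once $k$ is of order $\sqrt n$. That is a worst-case statement for one family of distributions, so it leaves open whether a favorable graphon could do much better.

This paper makes three contributions.

(i) For every graphon, an octave above $\sqrt{\log n/n}$ contains only $o(\sqrt n)$ frequencies with vanishing error (Thm. 1). For graphons bounded away from 0 and 1, the whole spectrum contains only $o(\sqrt n\log n)$ (Thm. 2).

(ii) We construct graphons with values in $[1/4,3/4]$ that attain this limit for all signals in a band (Thm. 3). This gives a necessary and sufficient condition on the size of the band (Cor. 1). At fixed accuracy these examples have relative rank of order $\sqrt n\log n$, outside the range of [6].

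(iii) Some $\{0,1\}$-valued graphons exceed the limit in Thm. 2 by a power of $n$ (Thm. 4).

The obstructions come from changing the graph by an amount too small to be reliably detected, in the manner of Le Cam [8, Ch. 6]. An exact identity between the eigenvectors of the two graphs then shows that two close frequencies must mix or trade places. No perturbation expansion is used, so nothing needs to be known about the rest of the spectrum.

Sec. II introduces the model, Sec. III gives the obstructions and Sec. IV the constructions. Technical proofs are in the appendices. We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Logarithms are natural, and "w.h.p." means with probability tending to one. In asymptotic statements, graphons and indices may depend on $n$, and $n$ may run along a subsequence.

## II. Graphs, Graphons and Fourier Transforms

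### A. Graphons and random graphs

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. As in [1], the nonzero eigenvalues of its integral operator, which we call frequencies, are indexed by sign:
$$\lambda_1\ge\lambda_2\ge\dots>0>\dots\ge\lambda_{-2}\ge\lambda_{-1}.$$
We fix any orthonormal eigenfunctions $\varphi_k$. The eigenvalue equation gives $|\varphi_k|\le1/|\lambda_k|$. The WFT of a signal $X$ is $\hat X_k=\langle X,\varphi_k\rangle$. The signal is *$c$-bandlimited* if it lies in the span of the $\varphi_k$ with $|\lambda_k|\ge c$. We denote the dimension of this span by $K(W,c)$.

A $W$-random graph has independent uniform labels $u_1,\dots,u_n$. Its adjacency matrix $S$ is symmetric with zero diagonal. Given the labels, the entries $S_{ij}$, $i<j$, are independent Bernoulli variables with means $W(u_i,u_j)$.

Let $\mu_k$ and $\mu_{-k}$ be the $k$th largest and $k$th smallest eigenvalues of $S$. The corresponding eigenvectors $v_k$ are taken from an orthonormal eigenbasis chosen by any measurable rule from $S$. The GFT of $x\in\mathbb R^n$ is $\hat x_k=\langle x,v_k\rangle$.

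### B. The error between the two transforms

Let $f_k=n^{-1/2}(\varphi_k(u_i))_{i\le n}$ be the sampled eigenfunction. We give $v_k$ the favorable sign, $\langle v_k,f_k\rangle\ge0$, and break ties with a fair coin.

Suppose that $X$ is $c$-bandlimited, $x_i=X(u_i)$ and $K(W,c)\le n$. By Parseval's identity, the $\ell^2$ distance between $\hat x/\sqrt n$ and $\hat X$, padded with zeros, equals $\|\sum_k\hat X_k(f_k-v_k)\|$.

**Definition 1** (Frequency and band errors). The error at frequency $k$ and the error on the band $c$ are
$$e_k=\mathbb E\|f_k-v_k\|^2,\qquad \mathcal E_n(W,c)=\sup_X\ \mathbb E\Big\|\sum_k\hat X_k(f_k-v_k)\Big\|^2 .$$
The supremum is over $c$-bandlimited signals of unit norm. We set $e_k=\infty$ if $|k|>n$, and $\mathcal E_n=\infty$ if $K(W,c)>n$.

Thus $e_k$ is the mean square error of the GFT for the signal $X=\varphi_k$. In particular, $\mathcal E_n(W,c)\ge e_k$ for every $k$ in the band. A small error also locates the graph eigenvalue.

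**Lemma 1.** For every graphon, $\mathbb E\|Sf_k-n\lambda_kf_k\|^2\le n$. Consequently, if $e_k\to0$, then $\mu_k=n\lambda_k+O_P(\sqrt n)$.

*Proof.* Given $u_i$, the entry $(Sf_k)(i)$ has mean $(n-1)\lambda_kf_k(i)$ and variance at most $(n-1)/n$. Each entry therefore contributes at most $(n-1)/n+\lambda_k^2/n\le1$. The second claim follows from
$$(\mu_k-n\lambda_k)\langle v_k,f_k\rangle=\langle v_k,Sf_k-n\lambda_kf_k\rangle.\qquad\blacksquare$$

## III. Limits on the Convergence of the GFT

### A. The number of frequencies in an octave

The first obstruction is caused by the random choice of nodes. It limits relative gaps.

**Proposition 1** (Relative separation). Let $c\ge\sqrt{\log n/n}$. Let $k,l$ have the same sign, with $|k|<|l|$ and $|\lambda_k|,|\lambda_l|\in[c,2c]$. If $e_k,e_l\to0$, then $\sqrt n\,(\mu_k/\mu_l-1)\to\infty$ in probability.

*Proof.* See Appendix A.

**Theorem 1** (Octave bound). For every $\theta>0$ there are $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$, all graphons $W$ and all $c\ge\sqrt{\log n/n}$,
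$$\#\{k:\ c\le|\lambda_k|\le2c,\ e_k\le\varepsilon\}\le\theta\sqrt n .$$

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\varepsilon\to0$. At least half of the counted indices have the same sign, say positive. List them as $k_1<\dots<k_m$, where $m\ge\theta\sqrt n/2$.

Let $h$ clip real numbers to $[0,3nc]$. The differences $h(\mu_{k_j})-h(\mu_{k_{j+1}})$ are nonnegative and add up to at most $3nc$. Hence some deterministic consecutive pair $k<l$ satisfies
$$\mathbb E[h(\mu_k)-h(\mu_l)]\le\frac{3nc}{m-1}.$$
By Lemma 1, w.h.p. neither eigenvalue is clipped and $\mu_l\ge nc/2$. So $\mu_k/\mu_l-1=O_P(n^{-1/2})$, which contradicts Prop. 1. ∎

Lemma 1 and Prop. 1 only use that the entries of $S$ are bounded by one and conditionally independent with means $W(u_i,u_j)$. Thm. 1 therefore also holds for weighted graphs with $S_{ij}=W(u_i,u_j)$ for $i\neq j$.

### B. The number of frequencies in the whole spectrum

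The second obstruction is caused by the random choice of edges. It limits absolute gaps.

**Proposition 2** (Absolute separation). Fix $\delta>0$ and suppose that $\delta\le W\le1-\delta$. If $k\ne l$ have the same sign and $e_k,e_l\to0$, then $\mu_k-\mu_l$ does not tend to zero in probability.

*Proof.* See Appendix B.

**Theorem 2** (Total bound). For all $\delta,\theta>0$ there are $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$ and all graphons with $\delta\le W\le1-\delta$,
$$\#\{k:\ e_k\le\varepsilon\}\le\theta\sqrt n\log n .$$

*Proof.* The interval $[\sqrt{\log n/n},1]$ is covered by at most $\log n$ octaves. By Thm. 1 applied with $\theta/2$, they contribute at most half of the bound.

Suppose that the remaining frequencies contribute more than half, along a sequence with $n\to\infty$ and $\varepsilon\to0$. Repeat the proof of Thm. 1, now clipping to $[-2\sqrt{n\log n},2\sqrt{n\log n}]$. This yields a pair of the same sign whose clipped gap has expectation $O(1/\sqrt{\log n})$. By Lemma 1, w.h.p. no clipping occurs. Thus $\mu_k-\mu_l\to0$ in probability, which contradicts Prop. 2. ∎

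Thm. 2 counts all frequencies with small error, whether or not they form a band. In particular, every band of more than $\theta\sqrt n\log n$ frequencies contains a unit signal whose GFT has mean square error above $\varepsilon$.

**Remark 1** (Filters). These limits concern individual Fourier coefficients. If $h$ is $L$-Lipschitz, the spectral theorem and Lemma 1 give
$$\mathbb E\|h(S/n)f_k-h(\lambda_k)f_k\|^2\le L^2/n\quad\text{for every }k.$$
Lipschitz filters thus act correctly even at frequencies that the GFT cannot separate, in agreement with [1], [3], [9].

## IV. Graphons with Many Convergent Frequencies

### A. Attaining the limit

Thm. 1 suggests placing order $\sqrt n$ frequencies in each of order $\log n$ octaves. Random edges act on a node through the variance of its degree, and an uneven variance could mix such close frequencies. We therefore use graphons that look the same from every point.

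Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$. For finite $A\subset\mathbb N$, let $w_A=\prod_{m\in A}r_m$. A *Walsh kernel* is an $L^2$ sum $\sum_Ac_Aw_A(u)w_A(v)$. Its eigenpairs are $(c_A,w_A)$.

Fix a Walsh kernel $W_0$ with finitely many nonzero coefficients, all distinct. Given $\eta>0$, put
$$\gamma=\frac1{\eta\sqrt n},\qquad K=\Big\lfloor\frac{\log n}{50\gamma}\Big\rfloor,\qquad a_l=n^{-0.27}e^{-\gamma l},\qquad H(u,v)=\sum_{l=1}^Ka_l\rho_l(u)\rho_l(v).\tag{1}$$
Here $\rho_1,\dots,\rho_K$ are distinct Rademacher functions that do not occur in $W_0$. Note that $n^{-0.29}\le a_l\le n^{-0.27}$.

**Proposition 3** (Geometric spectra). There are absolute constants $\eta_0\in(0,1/16]$ and $C$ such that the following holds for $\eta\le\eta_0$ and $n\ge n_0(W_0,\eta)$. If a graphon $W$ is a Walsh kernel with $\|W-W_0-H\|_{L^2}\le n^{-5}$, then
$$K(W,n^{-0.3})\ge K\qquad\text{and}\qquad\mathcal E_n(W,n^{-0.3})\le C\eta .$$

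*Proof.* See Appendix C.

The difficulty is that the other frequencies can displace a given one by order $\log n$ gaps. Bounding this displacement in absolute value would lose the logarithm that we want to gain. The proof instead computes it to within a fraction of one gap.

**Theorem 3** (Widest bands).

(a) There is an absolute constant $\kappa>0$ with the following property. For every $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$, some graphon with values in $[1/4,3/4]$ and simple nonzero eigenvalues satisfies
$$K(W,n^{-0.3})\ge\kappa\varepsilon\sqrt n\log n,\qquad\mathcal E_n(W,n^{-0.3})\le\varepsilon .$$

(b) Let $K_n=o(\sqrt n\log n)$. There is a single graphon with values in $[1/4,3/4]$ such that $K(W,n^{-0.3})\ge K_n$ and $\mathcal E_n(W,n^{-0.3})\to0$ along a subsequence. Its nonzero eigenvalues are simple, and there are infinitely many of each sign.

*Proof.* Let $\tilde H=H\,\mathbf 1\{|H|\le n^{-0.01}\}$. This is an odd function of the independent signs $\rho_l(u)\rho_l(v)$. It is therefore a finite Walsh kernel involving only products of an odd number of the $\rho_l$.

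We have $\sum a_l^2\le n^{-0.04}\log n$. By Hoeffding's inequality, $H\neq\tilde H$ on a set of measure at most $2\exp(-n^{0.02}/(2\log n))$. Since $|H|\le K$, it follows that $\|H-\tilde H\|_{L^2}\le n^{-7}$ for large $n$.

Now perturb the coefficients of the nonconstant products of the $\rho_l$ by at most $n^{-7}$ in total. We can make them distinct from each other and from those of $W_0$, and make the coefficient of $\rho_1\rho_2$ negative. The resulting kernel $H^*$ satisfies
$$\|H^*\|_\infty\le2n^{-0.01},\qquad\|H^*-H\|_{L^2}\le2n^{-7}.$$

For (a), apply Prop. 3 with $W_0=1/2$, $W=W_0+H^*$ and $\eta=\min(\eta_0,\varepsilon/C)$.

For (b), start from $W^{(0)}=1/2$ and $N_0=1$. At stage $m$, use $W_0=W^{(m-1)}$, $\eta=\eta_0/m$ and $n=N_m$, and set $W^{(m)}=W^{(m-1)}+H^*$. Choose $N_m$ so large that the estimates above and Prop. 3 apply, that $K\ge K_{N_m}$, and that
$$2N_m^{-0.01}\le2^{-m-2}N_{m-1}^{-6}.$$
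The uniform limit $W$ has values in $[1/4,3/4]$ and has the stated spectrum. The stages after $m$ change it by at most $N_m^{-6}$. Hence Prop. 3 applies to $W$ at every $n=N_m$. ∎

**Corollary 1** (Sharp growth condition). Fix $\delta\in(0,1/4]$ and a sequence $K_n$ of positive integers. The following are equivalent.

1. There are graphons $\delta\le W_n\le1-\delta$ and bandwidths $c_n>0$ such that $K(W_n,c_n)\ge K_n$ for large $n$ and $\mathcal E_n(W_n,c_n)\to0$.
2. $K_n=o(\sqrt n\log n)$.

*Proof.* Thm. 2 shows that 1 implies 2. For the converse, use Thm. 3(a) with $\varepsilon\to0$ sufficiently slowly. ∎

### B. Graphons without edge noise

If $W$ takes only the values 0 and 1, the labels determine the graph. Frequencies far below $1/n$ can then survive sampling. We produce them from ill-conditioned $\{0,1\}$ matrices of the kind studied by Graham and Sloane [10].

**Theorem 4** (Zero-one graphons). There are $\{0,1\}$-valued step graphons $W_n$ and sets $I_n$ of $\lfloor n^{3/5}/\log n\rfloor$ indices, defined for large $n$, such that $\max_{k\in I_n}e_k\to0$. These indices satisfy $0<\lambda_k\le\exp(-n^{1/3})$.

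*Proof.* See Appendix D.

Thm. 2 is therefore false for $\delta=0$. The sets $I_n$ are not bands in the sense of Sec. II. Table I collects the results.

*Table I. Number of frequencies with uniformly vanishing error.*

| Graphons | Frequencies | Number | Result |
|---|---|---|---|
| All | One octave above $\sqrt{\log n/n}$ | $o(\sqrt n)$ | Thm. 1 |
| All with $\delta\le W\le1-\delta$ | All | $o(\sqrt n\log n)$ | Thm. 2 |
| Some with $\frac14\le W\le\frac34$ | The band $c=n^{-0.3}$ | Any $o(\sqrt n\log n)$ | Thm. 3 |
| Some $\{0,1\}$-valued | Exponentially small | $\lfloor n^{3/5}/\log n\rfloor$ | Thm. 4 |

## V. Conclusions

For random graphs drawn from graphons bounded away from 0 and 1, convergence of the GFT can extend to $o(\sqrt n\log n)$ frequencies and no further. Node sampling limits the number of frequencies per octave, and edge sampling limits the number of useful octaves. As in [1], these statements compare coefficients of equal index. They do not cover schemes that regroup or rematch frequencies. We have not determined the best dependence of $\varepsilon$ on $\theta$, or the largest possible count for graphons that reach 0 or 1.

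## References

[1] L. Ruiz, L. F. O. Chamon and A. Ribeiro, "Graphon signal processing," arXiv:2003.05030.

[2] M. Ghandehari, J. Janssen and N. Kalyaniwalla, "A noncommutative approach to the graphon Fourier transform," arXiv:2109.08646.

[3] L. Ruiz, L. F. O. Chamon and A. Ribeiro, "Transferability properties of graph neural networks," arXiv:2112.04629.

[4] M. Tang and J. Cape, "Eigenvector fluctuations and limit results for random graphs with infinite rank kernels," arXiv:2501.15725.

[5] T. W. Anderson, "Asymptotic theory for principal component analysis," *Ann. Math. Statist.*, vol. 34, 1963.

[6] M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," arXiv:1802.02869.

[7] M. Wahl, "Lower bounds for invariant statistical models with applications to principal component analysis," arXiv:2005.06869.

[8] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

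[9] S. Maskey, R. Levie and G. Kutyniok, "Transferability of graph neural networks: an extended graphon approach," arXiv:2109.10096.

[10] R. L. Graham and N. J. A. Sloane, "Anti-Hadamard matrices," *Linear Algebra Appl.*, vol. 62, 1984.

[11] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[14] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[15] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, vol. 227, 2011.

## Appendix A. Proof of Proposition 1

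The argument also applies to $(-W,-S)$, so assume $0<k<l$. Rename these two indices $1$ and $2$, and write $\varphi=(\varphi_1,\varphi_2)$. We treat samples as unordered and apply the eigenbasis rule after ordering the nodes at random. This does not change the errors.

Let $T$ be the sample. For any node $i$, inside or outside $T$, define vectors in $\mathbb R^2$ by
$$F(i)=\frac{\varphi(u_i)}{\sqrt n},\qquad V_p(i)=\frac1{\mu_p}\sum_{j\in T}S_{ij}v_p(j),\quad p=1,2 .$$
This is the Nyström extension, and it agrees with $v_p$ on $T$. By Lemma 1, $\mu_p/(n\lambda_p)\to1$ in probability. On the negligible event $\mu_p=0$, we extend $v_p$ by zero.

### Step 1: The extension is accurate

Draw $2n$ nodes in $n$ pairs, and form $T$ by choosing one node from each pair with a fair coin. Let $s_i$ be the rows of the $2n\times2n$ adjacency matrix. Put
$$\tau=64n\log n,\qquad \Sigma=\tau I+\sum_is_is_i^\top,\qquad y_i=\Sigma^{-1/2}s_i .$$
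Then $\|y_i\|^2\le2n/\tau$ and $\sum_iy_iy_i^\top\preceq I$. Given the large graph, the matrix $\sum_{T^c}y_iy_i^\top-\sum_Ty_iy_i^\top$ has the form $\sum_j\sigma_jA_j$, with independent signs $\sigma_j$ and $\|\sum_jA_j^2\|\le4n/\tau$.

For symmetric $d\times d$ matrices $A_j$, the matrix Rademacher inequality [11] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_j\sigma_jA_j\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{2\|\sum_jA_j^2\|}\Big).$$
Take $t=1/2$ and rearrange. With probability at least $1-2/n$,
$$\|S_{T^cT}\,x\|^2\le3\|S_{TT}\,x\|^2+\tau\|x\|^2\quad\text{for all }x\in\mathbb R^T.\tag{2}$$

For $x=v_p-f_p$, Lemma 1 gives $\|S_{TT}x\|=o_P(nc)$. Since $\sqrt\tau\le8nc$, (2) gives $\|S_{T^cT}x\|=o_P(nc)$. The variance computation of Lemma 1 also shows that $S_{T^cT}f_p$ is within $O_P(\sqrt n)$ of $n\lambda_p(F_p(i))_{i\in T^c}$. Therefore
$$\sum_{i\in T^c}\|V(i)-F(i)\|^2=o_P(1).$$

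Given $T$, these summands are independent copies of a variable $Y$ attached to a fresh node with label $u$. The conditional expectation of the exponential of minus their sum is at most $\exp(-\frac n2\mathbb E[Y\wedge1\mid T])$. Hence $n\,\mathbb E[Y\wedge1\mid T]=o_P(1)$.

It follows that there is an event $\Omega$, determined by $T$ and holding w.h.p., such that the deterministic measure
$$\nu(B)=\mathbb E\sum_{i\in T}\|V(i)-F(i)\|^2\mathbf 1\{u_i\in B\}+n\,\mathbb E\big[\mathbf 1_\Omega\,(Y\wedge1)\,\mathbf 1\{u\in B\}\big]$$
on $[0,1]$ has total mass $\nu_0\to0$.

### Step 2: Two sets of labels that distinguish the frequencies

For $j\ge-4$, split the annulus $\{2^j\le\|x\|<2^{j+1}\}$ into $M$ pieces of diameter at most $2^j/100$. Here $M$ is an absolute constant. A *cell* of level $j$ is the preimage of such a piece under $\varphi$. Its energy is $m(B)=\int_B\|\varphi\|^2\le4^{j+1}|B|$. Call the cell *good* if
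$$16^j|B|\ge\theta_0,\qquad n|B|\ge\sqrt{\log n},\qquad\nu(B)\le\sqrt{\nu_0}\,m(B).\tag{3}$$

The total energy is 2. The energy outside good cells is bounded as follows.

- The set $\{\|\varphi\|<1/16\}$ carries at most $1/256$.
- Cells failing the first condition carry at most $4M\theta_0\sum_{j\ge-4}4^{-j}$.
- Cells failing the second carry $O(1/\sqrt{\log n})$, because $4^j\le\|\varphi\|_\infty^2\le2n/\log n$ on nonempty cells.
- Cells failing the third carry at most $\sqrt{\nu_0}$.

Fix an absolute $\theta_0>0$ so that these add up to at most $1/10$ for large $n$.

Choose a good cell $B$, a value $b$ of $\varphi$ on $B$, and a unit vector $a\perp b$. The integral of $\langle a,\varphi\rangle^2$ over the good cells is at least $0.9$, while that of $\|\varphi\|^2$ is at most 2. So some good cell $B'$ contains a value $b'$ with $\langle a,b'\rangle^2\ge0.45\|b'\|^2$. The diameter bound forces $B'\ne B$. Put
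$$\omega=\max(\|b\|,\|b'\|),\qquad D=(b'b'^\top-bb^\top)/\omega^2 .$$

Testing on unit vectors orthogonal to $b$ and to $b'$ gives $\|D\|\ge0.45$. Also $\det D\le0$. The difference between the eigenvalues of $D$, which is $((D_{22}-D_{11})^2+4D_{12}^2)^{1/2}$, is thus at least $0.45$. After exchanging $B$ and $B'$ if necessary,
$$D_{22}-D_{11}+2|D_{12}|\ge0.45 .\tag{4}$$

### Step 3: Exchanging nodes

Let $\beta=|B|$, $\beta'=|B'|$ and $\beta_*=\min(\beta,\beta')$. Fix $A\ge1$ and set
$$s=\lceil A\sqrt{n\beta_*}\,\rceil,\qquad\alpha=s\omega^2/n .$$
By (3), $\alpha\ge A\sqrt{\theta_0/n}$ and $s=o(n\beta_*)$. Since $\beta_*\omega^2\le8$, we also have $\alpha\to0$.

Define two laws for a pair of overlapping graphs $T,T'$.

- Under $\mathbb P$, the graph $T$ is $W$-random. Delete a uniformly chosen set $R$ of $s$ nodes with labels in $B$, and add a set $R'$ of $s$ fresh nodes with labels uniform in $B'$. The result is $T'$.
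- Under $\mathbb P'$, the graph $T'$ is $W$-random, and $T$ is obtained by the reverse operation.

In both cases, all edges of $T\cup T'$ are drawn from $W$. W.h.p. there are enough nodes to delete.

Let $N,N'$ count the nodes of $T$ in $B,B'$. Given these counts, the two laws coincide. The multinomial formula therefore gives
$$\frac{d\mathbb P'}{d\mathbb P}=\prod_{i=0}^{s-1}\frac{(N-i)\beta'}{(N'+i+1)\beta}.$$
Under $\mathbb P$, the factors are uniformly $1+O_P((n\beta_*)^{-1/2})$, so the logarithm of the product is $O_P(1)$. Consequently, whatever holds w.h.p. under $\mathbb P'$ also holds w.h.p. under $\mathbb P$.

Let $\mu_p'$ and $V'$ be the eigenvalues and extended eigenvectors of $T'$. We claim that, under $\mathbb P$,
$$\sum_{i\in R\cup R'}\big(\|V(i)-F(i)\|^2+\|V'(i)-F(i)\|^2\big)=o_P(\alpha).\tag{5}$$
Consider first the terms with $V$. Restricted to the event $N\ge n\beta/2$, their sum over $R$ has expectation at most $2s\nu(B)/(n\beta)\le8\sqrt{\nu_0}\,\alpha$. Restricted to $\Omega$, and with each term truncated at 1, their sum over $R'$ has expectation at most $s\nu(B')/(n\beta')\le4\sqrt{\nu_0}\,\alpha$. This tends to zero, so w.h.p. no term is truncated. The same argument bounds the terms with $V'$ under $\mathbb P'$, and hence under $\mathbb P$. This proves (5).

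In the same way, $\sum_{T'}\|V'(i)-F(i)\|^2=o_P(1)$ under $\mathbb P$.

### Step 4: An exact identity

Define the $2\times2$ matrices
$$G=\sum_{i\in T}V(i)V'(i)^\top,\qquad G'=\sum_{i\in T'}V(i)V'(i)^\top,\qquad\tilde D=(G'-G)/\alpha .$$
Step 3 and the orthonormality of $v_1,v_2$ give $G=I+o_P(1)$.

The difference $G'-G$ is a sum over $R'$ minus a sum over $R$. By (5) and Cauchy–Schwarz, replacing $V,V'$ by $F$ in these sums costs $o_P(\alpha)$. The diameter bound on the cells then gives $\|\tilde D-D\|\le0.041+o_P(1)$. By (4), w.h.p.
$$\tilde D_{22}-\tilde D_{11}+2|\tilde D_{12}|\ge1/4 .\tag{6}$$

Evaluating $v_p^\top S_{TT'}v_q'$ in two ways gives
$$\mu_p\,G'_{pq}=G_{pq}\,\mu'_q .\tag{7}$$
Let $\xi=\mu_1/\mu_2-1\ge0$, and work on the event $\xi\le\alpha/8$. The diagonal entries of (7) give
$$\mu_p'/\mu_p=1+\alpha\tilde D_{pp}+o_P(\alpha).$$
Since $\mu_1'\ge\mu_2'$, it follows that $\tilde D_{22}-\tilde D_{11}\le1/8+o_P(1)$. The $(1,2)$ entry of (7) gives
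$$\alpha\tilde D_{12}=G_{12}\,(\mu_2'/\mu_1-1)=o_P(\alpha).$$
These two estimates are incompatible with (6), so $\mathbb P(\xi\le\alpha/8)\to0$. Thus w.h.p. $\sqrt n\,\xi>A\sqrt{\theta_0}/8$. Since $A$ is arbitrary, the proposition follows. ∎

## Appendix B. Proof of Proposition 2

Suppose that $\mu_k-\mu_l=o_P(1)$. Let $V=[v_k,v_l]$ and $F=[f_k,f_l]$. Denote their rows by $V(i),F(i)\in\mathbb R^2$, and put $\omega_i=\|F(i)\|$.

We first show that $\max_i\omega_i=o_P(1)$. The variables $Y_i=f_k(i)^2$ are independent, and their sum tends to one in probability. Let $(Y_i')$ be an independent copy. Lévy's inequality for independent symmetric variables [12] gives
$$\mathbb P\big(\max_i|Y_i-Y_i'|>t\big)\le2\,\mathbb P\Big(\Big|\sum_i(Y_i-Y_i')\Big|>t\Big)\to0\quad\text{for each }t>0 .$$
At the index maximizing $Y_i$, the variable $Y'_i$ has mean $1/n$. Hence $\max_iY_i=o_P(1)$, and the same holds for $f_l$.

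Choose a deterministic sequence $t\to0$ so slowly that $\mu_k-\mu_l=o_P(t)$ and $\max_i\omega_i^2=o_P(t)$. Split the punctured plane into 64 equal sectors. Let $B$ be the set of nodes whose $F(i)$ lies in the sector with the largest energy $w=\sum_B\omega_i^2$, and let $a$ be the unit bisector of that sector. W.h.p. $1/64\le w\le3$. Moreover, $\|F(i)/\omega_i-a\|\le0.05$ on $B$.

Given the labels, raise the edge probability of each pair $i\ne j$ in $B$ by $q_{ij}=t\omega_i\omega_j$. This is admissible w.h.p.; otherwise we make no change. Couple the new matrix $S'$ monotonically with $S$, so that $\Gamma=S'-S$ has independent Bernoulli$(q_{ij})$ entries above the diagonal.

The conditional $\chi^2$ divergence of the law of $S'$ from that of $S$ is at most
$$\exp\Big(\frac{t^2w^2}{\delta(1-\delta)}\Big)-1=o_P(1).$$
The two labeled graphs are therefore at total variation distance $o(1)$. So the eigenpairs of $S'$ also satisfy $\|V'-F\|_F=o_P(1)$ and $\mu_k'-\mu_l'=o_P(t)$.

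Put $m_{ij}=\Gamma_{ij}\omega_i\omega_j$ and $Z=\sum_{i,j\in B}m_{ij}$. Given the labels, $Z$ has mean $t(w^2-\sum_B\omega_i^4)$ and variance at most $2tw^2\max_i\omega_i^2$. Hence $Z=tw^2+o_P(t)$.

Given the labels and $S$, the mean of $\Gamma_{ij}$ is at most $q_{ij}/\delta$. Therefore
$$\mathbb E\Big[\sum_{i,j\in B}m_{ij}\frac{\|V(i)-F(i)\|^2}{\omega_i^2}\ \Big|\ u,S\Big]\le\frac{tw}\delta\|V-F\|_F^2=o_P(t).$$
The bound $q_{ij}/\delta$ also holds given the labels and $S'$, so the same estimate applies to $V'$. Now write
$$V^\top\Gamma V'=\sum_{i,j\in B}m_{ij}\,\frac{V(i)}{\omega_i}\frac{V'(j)^\top}{\omega_j}$$
and apply Cauchy–Schwarz with weights $m_{ij}$. This gives
$$\|V^\top\Gamma V'-Z\,aa^\top\|\le0.1\,Z+o_P(t).\tag{8}$$

On the other hand, the eigenvalue equations give
$$V^\top\Gamma V'=(\mu_k'-\mu_k)V^\top V'+o_P(t),\qquad V^\top V'=I+o_P(1).$$
By (8), $\mu_k'-\mu_k=O_P(t)$. So $V^\top\Gamma V'$ is within $o_P(t)$ of a multiple of $I$. But $aa^\top$ is at distance $1/2$ from the multiples of $I$, which contradicts (8). ∎

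## Appendix C. Proof of Proposition 3

Constants $C$ are absolute, and $n$ is large in terms of $\eta$ and $W_0$. We use three standard facts.

- An $n\times K$ matrix of independent signs with $K=o(n)$ has norm at most $2\sqrt n$ w.h.p. [13].
- A symmetric $n\times n$ matrix with independent centered entries bounded by one has norm $O_P(\sqrt n)$, uniformly in their laws [13].
- For vectors $x_i$ and independent signs $\sigma_i$, we have $\mathbb E\|\sum\sigma_ix_i\|^{2q}\le C_q(\sum\|x_i\|^2)^q$. This is the Khintchine–Kahane inequality [12].

Each Walsh coefficient of $W$ is within $n^{-5}$ of that of $W_0+H$. So the band $n^{-0.3}$ consists of simple eigenvalues, whose eigenfunctions are those of $W_0$ together with $\rho_1,\dots,\rho_K$. If $W_0$ has $p$ positive eigenvalues, then $\rho_k$ has index $p+k$.

In Steps 1–3, $f_l$ denotes the sampled vector of $\rho_l$. These vectors are independent and uniform on $\{\pm n^{-1/2}\}^n$. They are also independent of $P_0=[W_0(u_i,u_j)]$. The kernel $W_0+H$ has a constant diagonal $d$, so
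$$M:=S+dI=P_0+\sum_{l=1}^Kna_lf_lf_l^\top+N+\Delta .\tag{9}$$
Here $N$ and $\Delta$ have zero diagonal, $N_{ij}=S_{ij}-W(u_i,u_j)$ for $i\ne j$, and $\mathbb E\|\Delta\|_F^2\le n^{-8}$. The matrices $M$ and $S$ have the same ordered eigenvectors.

Fix any sequence $k=k(n)\le K$. Since this sequence and the graphons $W$ are arbitrary, the resulting bounds are uniform.

### Step 1: Adding the other frequencies one at a time

We use rank-one resolvent updates, as in [14], but at a real point and in a particular order. Put
$$d_l=e^{\gamma(l-k)}-1,\qquad j_l=\max(|l-k|,1),\qquad x=1+\frac1n\sum_{l\ne k}\frac1{d_l},\qquad z=xna_k .$$
Since $\gamma K^{0.9}\to0$, for $l\ne k$ we have
$$|d_l|\ge\tfrac12\min(\gamma j_l,1)\ge\tfrac12\gamma j_l^{0.9}.\tag{10}$$
In particular, $x-1=O(n^{-0.44})$ and $n^{0.7}\le z=o(n)$.

Start from $P=P_0$ and add the terms $na_lf_lf_l^\top$, $l\ne k$, in order of nonincreasing $j_l$. At each stage, write $z(z-P)^{-1}=I+Q$.

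The nonzero eigenvalues of $P_0/n$ converge in probability to those of $W_0$. So w.h.p. $P_0$ has exactly $p$ eigenvalues above $z$, and the initial matrix $Q_0$ satisfies $\|Q_0\|_*\le2\operatorname{rank}W_0$. W.h.p. the matrix $\Phi=[f_1,\dots,f_K]$ also has norm at most 2.

When the turn of $l$ comes, define
$$g_l=Qf_l,\qquad\pi_l=\frac z{na_l}-1-f_l^\top Qf_l=xd_l+(x-1)-f_l^\top Qf_l .$$
By the Sherman–Morrison formula, $Q$ increases by $(f_l+g_l)(f_l+g_l)^\top/\pi_l$. The determinant of $z-P$ is multiplied by $na_l\pi_l/z$. By interlacing, the number of eigenvalues above $z$ increases by one if $\pi_l<0$ and is unchanged if $\pi_l>0$.

After all other indices, we define $g_k$ and $\pi_k$ in the same way, without performing the update.

We claim that, with probability at least $1-C\eta-o(1)$, every $l$ satisfies
$$|\pi_l-xd_l|\le2\eta\gamma j_l^{1/2},\qquad\|g_l\|^2\le\eta j_l^{-1/4}.\tag{11}$$
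For $l\ne k$, (10) and (11) imply that $\pi_l$ has the sign of $d_l$ and that $|\pi_l|\ge|d_l|/2$.

Suppose that (11) holds for the set $\mathcal A$ of indices already added. Let $l$ be the next index and $j=j_l$. Every $m\in\mathcal A$ has $j_m\ge j$. Expanding the updates and using (10) gives
$$\|Q\|_F\le\|Q_0\|_F+(\|\Phi\|^2+2\|\Phi\|)\Big(\sum_{\mathcal A}\pi_m^{-2}\Big)^{1/2}+\sum_{\mathcal A}\frac{\|g_m\|^2}{|\pi_m|}\le\frac{Cj^{-0.15}}\gamma .\tag{12}$$

For $m\in\mathcal A$ we also have
$$\Big|\frac1{d_m}-\frac{\|f_m+g_m\|^2}{\pi_m}\Big|\le\frac{2|x-1|}{|d_m|}+\frac{4\eta\gamma j_m^{1/2}}{d_m^2}+\frac{6j_m^{-1/8}}{|d_m|}.$$
By (10), these bounds add up to at most $C/\gamma$. Indeed, $|x-1|K^{0.1}\to0$, and the series $\sum j^{-1.3}$ and $\sum j^{-1.025}$ converge.

The indices $m\ne k$ outside $\mathcal A$ have $j_m\le j$, so their values $1/|d_m|$ add up to at most $Cj^{0.1}/\gamma$. Since $1/(n\gamma)=\eta^2\gamma$, we obtain
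$$\Big|x-1-\frac{\operatorname{tr}Q}n\Big|\le C\eta^2\gamma j^{0.1}\le\eta\gamma j^{1/2},\tag{13}$$
provided that $\eta_0$ is small enough.

The vector $f_l$ is independent of $Q$. Given $Q$, the form $f_l^\top Qf_l$ has mean $\operatorname{tr}Q/n$ and variance at most $2\|Q\|_F^2/n^2$. For any fixed $Q$ obeying the final bound in (12), Chebyshev's inequality and the Khintchine–Kahane inequality with $q=40$ give
$$\mathbb P\Big(\Big|f_l^\top Qf_l-\frac{\operatorname{tr}Q}n\Big|>\eta\gamma j^{1/2}\Big)\le C\eta^2j^{-1.3},\qquad\mathbb P\big(\|Qf_l\|^2>\eta j^{-1/4}\big)\le C\eta^{40}j^{-2}.$$

Call step $l$ *bad* if $Q$ obeys that bound and one of these two deviations occurs. Each value of $j$ occurs at most three times, so some step is bad with probability at most $C\eta$. If no step is bad and the initial events for $P_0$ and $\Phi$ hold, then (12) and (13) prove (11) by induction. This establishes the claim.

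From now on we work on this event. Let $P$ and $Q$ be the final matrices, and let $f=f_k$. Since $d_l<0$ exactly when $l<k$, the matrix $P$ has exactly $p+k-1$ eigenvalues above $z$. Moreover,
$$\|Q\|\le C/\gamma,\qquad\|Q\|_*\le n^{0.56},\qquad|\pi_k|\le2\eta\gamma,\qquad\|Qf\|^2\le\eta .\tag{14}$$
The second bound follows from (10) and $\|Q\|_*\le\|Q_0\|_*+\sum_{l\ne k}4/|\pi_l|$.

### Step 2: Adding the edge noise

Because $W$ is a Walsh kernel, the integral $\int W(u,v)(1-W(u,v))\,dv$ equals a constant $\sigma^2$ for almost every $u$. We apply the usual shift of an outlying eigenvalue [15] and define
$$z'=z+n\sigma^2/z,\qquad I+Z=z(z'-N-\Delta)^{-1}.$$
Since $\|N\|/z=O_P(n^{-0.2})$, the Neumann series gives $\|Z\|=O_P(n^{-0.2})$ and
$$Z=\frac Nz+\frac{N^2-n\sigma^2I}{z^2}+O_P(n^{-0.6}).$$
The matrix $\mathbb E[N^2\mid u]$ is diagonal. By Hoeffding's inequality, its diagonal entries are uniformly $n\sigma^2+O_P(\sqrt{n\log n})$. Thus $Z=Z_1+Z_2$, where
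$$Z_1=\frac Nz+\frac{N^2-\mathbb E[N^2\mid u]}{z^2},\qquad\|Z_2\|=O_P(n^{-0.6}).$$

Let $a,b$ be unit vectors determined by the labels. Conditionally on the labels, $a^\top Nb$ has variance at most 2, and $a^\top N^2b$ has variance at most $4n$. For the latter bound, note that the products $N_{im}N_{mj}$ over distinct unoriented two-edge paths and the centered squares $N_{im}^2$ are mutually uncorrelated. The paths and the squares each contribute at most $2n$. Hence
$$\mathbb E[(a^\top Z_1b)^2\mid u]\le Cn^{-1.4}.\tag{15}$$

Write $Q=LJL$, with $L=|Q|^{1/2}$ and $J=\operatorname{sign}Q$. By (14), $\|L\|=O(n^{0.25})$ and $\|L\|_F\le n^{0.28}$. Summing (15) over an eigenbasis of $Q$, and treating $Z_2$ by its norm, we get
$$\|LZL\|=O_P(n^{-0.1}),\qquad\|LZf\|=O_P(n^{-0.35}),\qquad f^\top Zf=O_P(n^{-0.6}).\tag{16}$$
Also, $\mathbb E[\|Lf\|^2\mid Q]=\|Q\|_*/n$, so $\|Lf\|=O_P(n^{-0.22})$.

Let $M^-=P+N+\Delta$. For $0\le t\le1$,
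$$(I+tZ)^{-1}-P/z=(I+tZ)^{-1}(I-tZQ)(I+Q)^{-1}.$$
By (16), w.h.p. all these symmetric matrices are invertible, because $ZQ$ and $LZLJ$ have the same nonzero eigenvalues. They connect $(z-P)/z$ to $(z'-M^-)/z$. Therefore $M^-$ has exactly $p+k-1$ eigenvalues above $z'$.

Inverting at $t=1$ gives
$$z(z'-M^-)^{-1}=(I+Z)+(I+Z)\,LJ(I-LZLJ)^{-1}L\,(I+Z).\tag{17}$$
W.h.p. this matrix has norm at most $C/\gamma$.

Let $y=z(z'-M^-)^{-1}f$. In (17), substitute
$$J(I-LZLJ)^{-1}=J+O_P(n^{-0.1}),\qquad L(I+Z)f=Lf+O_P(n^{-0.35}).$$
This yields
$$y=f+Qf+O_P(n^{-0.07}),\qquad f^\top y=1+f^\top Qf+O_P(n^{-0.54}).\tag{18}$$
The last error is $o_P(\gamma)$.

### Step 3: Restoring frequency $k$

By the norm bound on (17), $M^-$ has no eigenvalue within $\gamma z/C$ of $z'$. We have $M=M^-+na_kff^\top$. By interlacing, every eigenvalue of $M$ other than the $(p+k)$th is at distance at least $\gamma z/C$ from $z'$.

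On the other hand, (18) gives
$$(z'-M)y=(z-na_kf^\top y)f=na_k\big(\pi_k+o_P(\gamma)\big)f .$$
By (14), the norm of this vector is at most $4\eta\gamma z$, outside an event of probability $o(1)$. The component of $y$ orthogonal to $v_{p+k}$ then has norm at most $C\eta$.

Together with (14) and (18), this shows that $\|f-v_{p+k}\|^2\le C\eta$ with probability at least $1-C\eta-o(1)$. The left side never exceeds 2, so $e_{p+k}\le C\eta$.

For the finitely many frequencies coming from $W_0$, (9) gives $\|M-P_0\|=o_P(n)$. The nonzero eigenvalues of $W_0$ are fixed and distinct. By Weyl's inequality, the corresponding eigenvalues of $M/n$ converge to them and stay separated from the rest of the spectrum. Since $d=o(n)$, Lemma 1 shows that the errors at these frequencies tend to zero.

### Step 4: From single frequencies to all signals

We return to the indexing of Sec. II. Flip one Rademacher coordinate of all the labels. This preserves their law and leaves every $W(u_i,u_j)$ unchanged, so we may keep $S$ fixed. It reverses the sign of $f_k-v_k$ exactly when that coordinate occurs in $\varphi_k$. In case of a tie, we reverse the tie-breaking coin as well.

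Any two distinct Walsh functions differ in some coordinate. Hence $\mathbb E\langle f_k-v_k,f_l-v_l\rangle=0$ for distinct $k,l$ in the band, and
$$\mathbb E\Big\|\sum_k\hat X_k(f_k-v_k)\Big\|^2=\sum_k\hat X_k^2\,e_k\le C\eta\|X\|^2.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 4

### One component

Let $B$ be the $L\times L$ matrix with $B_{ji}=1$ if $j-i\in\{0,1,3\}$, and $B_{ji}=0$ otherwise. Its inverse is the lower triangular Toeplitz matrix generated by $1/(1+x+x^3)$.

The polynomial $t^3+t^2+1$ has one real root $t\in(-1.5,-1.4)$ and two complex roots of modulus $|t|^{-1/2}<1$. Partial fractions give a constant $\alpha\ne0$ such that
$$(B^{-1})_{ij}=\alpha t^{i-j}+O(1)\tag{19}$$
uniformly in $i$, $j$ and $L$. This includes $i<j$, where both $(B^{-1})_{ij}$ and $t^{i-j}$ are bounded.

Take left classes of measures $p_j$ and right classes of measures $q_i$, all at least $1/n$. Join left class $j$ completely to right class $i$ when $B_{ji}=1$. The positive eigenvalues of this bipartite kernel are the singular values of
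$$\operatorname{diag}(p)^{1/2}B\operatorname{diag}(q)^{1/2}.$$
By (19), the inverse of this matrix is
$$\alpha xy^\top+E,\qquad x_i=t^i/\sqrt{q_i},\quad y_j=t^{-j}/\sqrt{p_j},\quad\|E\|\le Cn^2 .\tag{20}$$

Let $\ell=\lceil10\log n\rceil$ and $L\ge n^{0.39}$. Call the first $\ell$ left classes and the last $\ell$ right classes *heavy*, and give each of them measure $h$. Give each remaining class measure $10\log n/n$. Since $|t|^{-2\ell}\le n^{-6}$, the coordinates that are not heavy carry a fraction $O(n^{-5})$ of $\|x\|^2$ and of $\|y\|^2$.

The rank-one term in (20) is exponentially larger than $E$. Consequently, the smallest singular value is
$$\kappa_n\,h\,|t|^{-L}\big(1+O(n^{-5})\big),\tag{21}$$
where $\kappa_n\asymp1$ does not depend on $L$ or $h$. Its singular vectors are exponentially close to $y/\|y\|$ and $x/\|x\|$, up to sign. All other singular values are at least $1/(Cn^2)$.

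Now change the heavy measures by factors $1+O(\zeta)$, where $n^{-2}\le\zeta=o(1)$, and replace the other measures by arbitrary values of at least $1/n$. The same reasoning shows that (21) changes by a factor $1+O(\zeta)$ and that its singular vectors change by $O(\zeta)$. The other singular values remain at least $1/(Cn^2)$.

### The graphon

Put $K=\lfloor n^{3/5}/\log n\rfloor$ and $L_0=\lfloor n^{2/5}/100\rfloor$. Take $K$ disjoint components with parameters
$$\tau_m=L_0(1+m/K),\qquad L_m=\lceil\tau_m\rceil,\qquad h_m=\frac{|t|^{L_m-\tau_m}}{8K\ell},\qquad m=1,\dots,K .$$
The heavy classes have total measure at most $3/8$, and the other classes at most $2/5$. Leave the rest of $[0,1]$ isolated. This defines $W_n$.

The graphon has $\sum_mL_m$ positive eigenvalues. Let $I_n$ index the $K$ smallest. By (21), they are proportional to $|t|^{-\tau_m}(1+O(n^{-5}))$. They lie below $\exp(-n^{1/3})$ for large $n$, and consecutive ones have ratio $1+\Theta(n^{-1/5}\log n)$.

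### The sampled graph

The nonzero eigenpairs of $S/n$ are given by the same matrices, with the measures replaced by the empirical fractions $\hat p_j,\hat q_i$. Each heavy class has expected size of order $n^{2/5}$. By Chernoff's bound and a union bound, the following holds with probability $1-O(n^{-8})$: every class is occupied, and every heavy fraction has relative error $O(\zeta)$, where $\zeta=n^{-1/5}\sqrt{\log n}$.

On this event, $S$ also has $\sum_mL_m$ positive eigenvalues. Since $\zeta=o(n^{-1/5}\log n)$, the $K$ smallest occur in the same order as for $W_n$. They therefore have the same indices.

Fix $k\in I_n$. Let $\xi$ and $\hat\xi$ be the unit right singular vectors for the graphon and for the graph, with matching signs. The right classes contribute
$$\frac12\sum_i\Big(\hat\xi_i-\xi_i\sqrt{\hat q_i/q_i}\Big)^2$$
to $\|v_k-f_k\|^2$. On heavy classes, $\hat q_i/q_i=1+O(\zeta)$. On the other classes, $\hat q_i/q_i\le n$ and $\sum\xi_i^2=O(n^{-5})$. Since $\|\hat\xi-\xi\|=O(\zeta)$, the contribution is $O(\zeta^2)$. The left classes are treated in the same way.

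Outside the event, $\|v_k-f_k\|^2=O(n)$, because $\varphi_k^2\le n$. Hence $e_k=O(\zeta^2)\to0$ uniformly on $I_n$. ∎
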